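\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{{\rm i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Prob}{Prob}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\begin{center}
{\LARGE\bf On large singular values of\\ bi-unitarily invariant matrices\\[2mm]
with nearly Ginibre eigenvalues}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}
Let $X_m$ be an $m\times m$ bi-unitarily invariant random matrix with a
density. Assume that the joint distribution of its eigenvalues approaches, in
total variation as $m\to\infty$, that of the standard complex Gaussian matrix,
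whose norm tends to $2$. It is shown that, with probability tending to $1$,
the norm of $X_m$ can be as large as $(2/\pi-o(1))\log m/\log\log m$ and is
always at most $(4/\pi+o(1))\log m/\log\log m$. In the same sense, the number
of singular values above a fixed level $L>2$ can be $m^{\gamma-o(1)}$ and is
at most $m^{2\gamma+o(1)}$, where $\gamma=\pi^{-1}\arcsin(2/L)$.
\end{quote}
\bigskip

\section{Introduction}

A complex $m\times m$ matrix $X$ has $m$ eigenvalues and $m$ singular values
$\|X\|=\sigma_1(X)\ge\dots\ge\sigma_m(X)$. Triangular matrices show that the
eigenvalues give no upper bound for the norm. For a random matrix, however,
symmetry can tie the two kinds of spectra together.

We call a random matrix $X$ {\it invariant} (or bi-unitarily invariant) if
$UXV$ has the same distribution as $X$ for all unitaries $U$ and $V$. An
{\it invariant ensemble} is an invariant random matrix with a density. The
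basic example is the standard Gaussian, or Ginibre, matrix $G$, whose entries
are independent centered complex normal variables of variance $1/m$. As
$m\to\infty$ we have $\|G\|\to2$, and the empirical eigenvalue distribution of
$G^*G$ tends to the Marchenko--Pastur law on $[0,4]$. Another example is the
$m\times m$ truncation $U_{[n,m]}$ of an $n\times n$ Haar unitary, $n\ge 2m$.

Petz and R\'effy \cite{PR} showed that for fixed $m$ the joint eigenvalue
density of $\sqrt{n/m}\,U_{[n,m]}$ converges to that of $G$, and they inferred
that the matrix itself converges to $G$. Direct proofs of this conclusion are
known, also for growing unitary and orthogonal blocks \cite{MT,J1,J2,St}. The
step from the eigenvalues to the matrix is supported by a later theorem of
Kieburg and K\"osters \cite{KK}: an invariant ensemble is determined by its
joint eigenvalue density. Our question is how much of this step survives when
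$m$ grows.

Let $\eps(X)$ be the total variation distance between the joint eigenvalue
distributions of $X$ and $G$. Thus $\eps(X)\to0$ means that no test based on
all the $m$ eigenvalues can asymptotically distinguish $X$ from $G$. Put
\[
N_X(L)=\#\{i:\sigma_i(X)\ge L\},\qquad
\gamma(L)=\frac1\pi\arcsin\frac2L\qquad(L\ge2).
\]
We find that among sequences of invariant ensembles with $\eps(X)\to0$ the
event
\[
\|X\|\ge c\,\frac{\log m}{\log\log m}
\]
can have probability tending to $1$ if $c<2/\pi$, and must have probability
tending to $0$ if $c>4/\pi$. So the inference from eigenvalues to matrices
fails in growing dimension, and the largest possible error in the norm is
determined up to a factor $2$. For fixed $L>2$, the same alternative holds for
the event $N_X(L)\ge m^\theta$, with $0\le\theta<\gamma(L)$ and
$\theta>2\gamma(L)$. We do not close the gap of a factor $2$.

In Sect.~2 the distance $\eps(X)$ is expressed through the Gram--Schmidt
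procedure. The upper bounds are proved in Sect.~3. The examples are
constructed in Sect.~4. There $G$ is factorized into a Gaussian factor and many
rank one contractions. A few rank one expansions are inserted, and the
parameters of the contractions are moved so as to cancel their effect on the
eigenvalues. In Sect.~5 we return to truncated unitaries.

The closest earlier work is the exact relation of \cite{KK}, which concerns a
fixed dimension and gives no stability estimate. Our examples belong to the
P\'olya ensembles of \cite{KK,FKK}. The Haagerup--Larsen theorem \cite{HL} and
the single ring theorem \cite{GKZ} relate the two limiting empirical
distributions, which are not affected by $o(m)$ exceptional values. Outlying
{\it eigenvalues} caused by perturbations of finite rank are studied in
\cite{BR,BP}. We know of no earlier result, in either direction, on the large
singular values permitted by closeness of the whole eigenvalue distribution.

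\section{Invariant matrices}

Let $D_k(X)$ be the leading $k\times k$ minor of $X^*X$, with $D_0=1$. For
invertible $X$ put
\[
\xi_j(X)=D_{m-j+1}(X)/D_{m-j}(X)\qquad(1\le j\le m).
\]
These are the squared lengths produced by the Gram--Schmidt procedure on the
columns, in reverse order. The variables $m\xi_j(G)$ are independent, with the
gamma densities
\[
v_j(y)=y^{j-1}e^{-y}/\Gamma(j).
\]
The first lemma is a reformulation of formulas in \cite[Sect.~2.1]{KK}. The
integration over the angles goes back to Kostlan \cite{Ko}.

\begin{lemma}\label{tv}
For an invariant ensemble $X$, the number $\eps(X)$ equals the total variation
distance between the distributions of the vectors $\xi(X)$ and $\xi(G)$.
\end{lemma}

\begin{proof}
Let $F_X(y)$ be the integral of the density of $X$ over the upper triangular
matrices with diagonal $\sqrt{y_1},\dots,\sqrt{y_m}$. By the Jacobians of the
Schur and QR decompositions, the randomly ordered eigenvalues and the vector
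$(D_k/D_{k-1})_{k=1}^m$ have the densities
\begin{equation}\label{two}
c_m\prod_{i<j}|z_i-z_j|^2\,F_X(|z_1|^2,\dots,|z_m|^2)
\qquad\text{and}\qquad c_m'\,F_X(y)\prod_{k=1}^m y_k^{m-k},
\end{equation}
where $c_m,c_m'$ do not depend on $X$. In particular $F_X$ is symmetric. The
average of $\prod_{i<j}|z_i-z_j|^2$ over the arguments of the $z_k$ is
$\sum_{\pi\in S_m}\prod_k|z_{\pi(k)}|^{2(m-k)}$. Hence, if $F_X$ is replaced
by any nonnegative symmetric function, the integrals of the two expressions in
(\ref{two}) have a fixed ratio. The choice $F_G$ shows that the ratio is $1$,
and the choice $|F_X-F_G|$ gives the lemma.
\end{proof}

We shall use two kinds of building blocks. Let $U,V$ be Haar unitaries,
independent of each other and of the remaining variables. For $\beta\ge0$ and
an integer $n\ge0$ put
\[
P_\beta=U\Diag(\sqrt b,1,\dots,1)V,\qquad Z_n=U(Z^*Z)^{1/2}.
\]
Here $b$ has the ${\rm Beta}(\beta+1,m)$ distribution, and $Z$ is an
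$(m+n)\times m$ matrix of independent standard complex normal variables. Both
matrices are invariant, and $Z_n$ has a density. For example, $P_0$ is
distributed as $U_{[m+1,m]}$. The following facts are known, compare
\cite{Ne,FKK}.

\begin{lemma}\label{blocks}
(a) If $X_1,X_2$ are independent, invariant and invertible, then $\xi(X_1X_2)$
is distributed as the coordinatewise product of $\xi(X_1)$ and $\xi(X_2)$.

(b) For each of $Z_n$, $P_\beta$ and $P_\beta^{-1}$ the variables $\xi_j$ are
independent, and $E(\xi_j^{s-j})$ equals, respectively,
\[
\frac{\Gamma(s+n)}{\Gamma(j+n)},\qquad \frac{j+\beta}{s+\beta},\qquad
\frac{m+1+\beta-j}{m+1+\beta-s}.
\]
The first two formulas hold for $\Re s>0$, the third for $\Re s<m+1+\beta$.
\end{lemma}

\begin{proof}
Take the QR decompositions $X_2=Q_2R_2$ and $X_1Q_2=Q_1R_1$. The matrix
$X_1Q_2$ is distributed as $X_1$ and is independent of $X_2$. Since
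$X_1X_2=Q_1R_1R_2$, we obtain (a).

For $Z_n$, part (b) follows from the Gram--Schmidt procedure on $Z$. Next,
$P_\beta^*P_\beta=I-(1-b)uu^*$ with a uniform unit vector $u$. We may take
\[
b=\frac{Y_0}{Y_0+\dots+Y_m},\qquad |u_i|^2=\frac{Y_i}{Y_1+\dots+Y_m},
\]
with independent gamma variables $Y_0,Y_1,\dots,Y_m$ of shapes
$\beta+1,1,\dots,1$. Then
$D_k(P_\beta)=(Y_0+Y_{k+1}+\dots+Y_m)/(Y_0+\dots+Y_m)$, and the ratios
$D_k/D_{k-1}$ are independent ${\rm Beta}(\beta+m-k+1,1)$ variables. Replacing
$b$ by $1/b$ gives $D_k=(Y_0+\dots+Y_k)/Y_0$, and now the ratios are
reciprocals of independent ${\rm Beta}(\beta+k,1)$ variables.
\end{proof}

Both the upper bound and the examples rest on one analytic function, of the
kind used classically in quantitative analytic continuation. The map
$w\mapsto1/\cos^2w$ takes the strip $|\Re w|<\pi/2$ onto
$\C\setminus(-\infty,0]$, and it identifies only $w$ with $-w$. So for
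$\mu\ge1$ the formula
\begin{equation}\label{rho}
\rho(1/\cos^2w)=\cosh\mu w
\end{equation}
defines an analytic function $\rho$ on $\C\setminus(-\infty,0]$. It is real on
$(0,\infty)$ and extends continuously to each side of $(-\infty,0)$.

\begin{lemma}\label{rhol}
We have $|\rho|\le e^{\pi\mu/2}$ everywhere and $|\rho|\le1$ on $(0,1]$.
Moreover, $|\rho(z)|\le3$ if $0<|z|\le1$ and $|\arg z|\le\mu^{-2}$.
\end{lemma}

\begin{proof}
Write $w=p+\im q$, so that $|\rho|\le\cosh\mu p$. The interval $(0,1]$
corresponds to $p=0$. In the last case $|\cos w|^2=\cos^2p+\sinh^2q\ge1$,
hence $|\tanh q|\ge|\sin p|/\sqrt2$. Therefore
\[
\frac{\sin^2p}{\sqrt2}\le|\tan p\,\tanh q|=|\tan\arg\cos w|
\le\tan\frac1{2\mu^2}.
\]
This gives $|\sin p|\le1/\mu$, and $\cosh\mu p\le\cosh(\pi/2)<3$.
\end{proof}

From now on $m$ is large, $C$ and $c_0$ denote positive absolute constants
which may change from line to line, and
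\[
\ell=\log m,\qquad \lambda=\log\log m .
\]

\section{Upper bound for the large singular values}

First we show that the minors $D_k$ nearly determine the elementary symmetric
functions of the squared singular values.

\begin{lemma}\label{minors}
Fix $a_1,\dots,a_m>0$, with elementary symmetric functions $e_k$, and put
$p_k=e_k/\binom mk$. Let $D_k$ be the leading minors of $V^*\Diag(a)V$, where
$V$ is a Haar unitary. Then for $1\le k\le m$
\begin{equation}\label{rough}
E(D_k)=p_k,\qquad E|\log(D_k/p_k)|\le3+\log k .
\end{equation}
Put $x=e_{k-1}/e_k$ and $\nu=\sum_i\min(1,a_ix)^2$. If $\nu\le k/12$, then
\begin{equation}\label{var}
\Var(D_k/p_k)\le2\nu/k+k2^{-k/2}.
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula $D_k=\sum_{|S|=k}a^S|\det V_S|^2$, where
$a^S=\prod_{i\in S}a_i$ and $V_S$ consists of the rows $S$ of the first $k$
columns. The variables $|\det V_S|^2$ are identically distributed and add up
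to $1$, so $E(D_k)=p_k$. We obtain the $k$ columns by orthogonalizing a
Gaussian matrix, as in \cite[Lemma 9]{Re}, and use
$\log j-1/j\le\psi(j)\le\log j$ for $\psi=\Gamma'/\Gamma$. This gives
\[
E\log|\det V_S|^2=\sum_{j=1}^k\big(\psi(j)-\psi(m-k+j)\big)
\ge-\log\binom mk-1-\log k .
\]
Jensen's inequality with the weights $a^S/e_k$ now yields
$E\log(D_k/p_k)\ge-1-\log k$. The positive part of $\log(D_k/p_k)$ has
expectation at most $1$, and (\ref{rough}) follows.

The function $D_k^2$ is the highest weight matrix coefficient of the
representation of $GL_m$ whose character is the Schur polynomial
$s_{(2^k)}=e_k^2-e_{k-1}e_{k+1}$. By Schur orthogonality
$E(D_k^2)=s_{(2^k)}(a)/s_{(2^k)}(1,\dots,1)$, that is,
\[
E\big((D_k/p_k)^2\big)=\frac{(k+1)(m-k+1)}{m+1}
\Big(1-\frac{e_{k-1}e_{k+1}}{e_k^2}\Big).
\]
Choose two independent $k$-element sets $S,S'$ with probabilities $a^S/e_k$,
and let $H=|S\cap S'|$. A monomial with $k-n$ squared and $2n$ simple factors
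has coefficient $\binom{2n}n$ in $e_k^2$, and $\frac n{n+1}\binom{2n}n$ in
$e_{k-1}e_{k+1}$. So the last bracket is $E\big(1/(k+1-H)\big)$, and
\[
\Var(D_k/p_k)\le E\Big(\frac H{k+1-H}\Big)\le\frac{2E(H)}k+k\Prob(H>k/2).
\]
The sequence $e_j$ is log-concave, hence
$\Prob(T\subset S)\le a^Te_{k-|T|}/e_k\le\prod_{i\in T}(a_ix)$. Applying this
to subsets of $T$, we get $\Prob(T\subset S)\le\prod_{i\in T}\min(1,a_ix)$.
Consequently $E\binom Hn\le\nu^n/n!$ for all $n$. The cases $n=1$ and
$n=\lceil k/2\rceil$ prove (\ref{var}).
\end{proof}

Put $p_k^0=E(D_k(G))=m^{-k}m!/(m-k)!$ and $e_k^0=\binom mkp_k^0$. Then
\[
\sum_{k=0}^me_k^0x^k=\prod_{i=1}^m(1+b_ix),
\]
where $mb_1,\dots,mb_m$ are the zeros of the $m$th Laguerre polynomial. We
have $\sum b_i=m$ and $0<b_i<4$. (The zeros are the eigenvalues of the
symmetric tridiagonal matrix with diagonal $1,3,\dots,2m-1$ and off-diagonal
$1,\dots,m-1$, whose row sums are less than $4m$.)

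\begin{lemma}\label{charpol}
Let $X$ be an invariant ensemble, $a_i=\sigma_i(X)^2$, and
\[
f(x)=\sum_{i=1}^m\log(1+a_ix)-\sum_{i=1}^m\log(1+b_ix).
\]
With probability at least $1-\eps(X)-C/\lambda$ we have
\begin{equation}\label{fb}
|f(x)|\le3\lambda\ell\quad(x>0),\qquad
|f(x)|\le3\lambda\sqrt x\quad(\ell^{-6}\le x\le\lambda^{-4}).
\end{equation}
If $\eps(X)\to0$, then the empirical distribution of the $a_i$ converges in
probability to the Marchenko--Pastur law.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of integers in $[m\ell^{-7},m\lambda^{-2}]$. Call
a sequence $(D_k)$ typical if
\[
|\log(D_k/p_k^0)|\le2\ell\quad(k\le m),\qquad
|\log(D_k/p_k^0)|\le\lambda\sqrt{k/m}\quad(k\in\mathcal K).
\]
For $G$, the variable $\log(D_k/p_k^0)$ is the sum over $m-k<j\le m$ of the
independent variables $\log(m\xi_j/j)$. Their means lie in $[-1/j,0]$ and
their variances are at most $2/j$. By Kolmogorov's inequality the first
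condition fails with probability $O(1/\ell)$. The second fails with
probability $O(\lambda^{-2})$ on each of the $O(\lambda)$ dyadic blocks of
$\mathcal K$. By Lemma \ref{tv}, the minors of $X$ are typical with
probability at least $1-\eps(X)-C/\lambda$.

Call $a$ admissible if, conditionally on $a$, the minors are typical with
probability at least $1/\lambda$. Then $a$ is admissible with probability at
least $1-\eps(X)-C/\lambda$. We prove (\ref{fb}) for every admissible $a$.

By (\ref{rough}) and Markov's inequality, for each $k$ there is a typical
outcome with $|\log(D_k/p_k)|\le2\lambda(3+\ell)$. Hence
\begin{equation}\label{pk}
|\log(p_k/p_k^0)|\le3\lambda\ell\qquad(0\le k\le m).
\end{equation}
The first bound in (\ref{fb}) follows, because
\begin{equation}\label{avg}
e^{f(x)}=\sum_k\pi_x(k)\frac{p_k}{p_k^0},\qquad
\pi_x(k)=\frac{e_k^0x^k}{\prod_i(1+b_ix)},\qquad\sum_k\pi_x(k)=1 .
\end{equation}

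Let $k\in\mathcal K$, and let $x,\nu$ be as in Lemma \ref{minors}. For
$j\le2k$ we have $e_{j-1}^0/e_j^0=jm/(m-j+1)^2\le8k/m$. Log-concavity and
(\ref{pk}) give $x\le(e_k/e_{2k})^{1/k}\le9k/m$. For $y\ge0$ we have
\[
\tfrac14\min(1,y)^2\le2\log(1+y)-\log(1+2y)\le y^2,
\]
and therefore
\[
\nu\le4x^2\sum_ib_i^2+4\big(2f(x)-f(2x)\big)\le Ck^2/m\le k/12 .
\]
So $\Var(D_k/p_k)\le Ck/m$. By Chebyshev's inequality there is a typical
outcome with $|D_k/p_k-1|\le C\sqrt{\lambda k/m}=o(1)$. It follows that
\[
|\log(p_k/p_k^0)|\le2\lambda\sqrt{k/m}\qquad(k\in\mathcal K).
\]

Now take any $x\in[\ell^{-6},\lambda^{-4}]$. The weights $\pi_x$ form the
distribution of a sum of independent Bernoulli variables, whose mean lies in
$[mx/2,mx]$. By Chernoff's bound and (\ref{pk}), the indices outside
$[mx/4,2mx]$ contribute at most $2e^{3\lambda\ell-c_0mx}\le e^{-\sqrt m}$ to
either sum in (\ref{avg}). The other indices belong to $\mathcal K$. Thus
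$|f(x)|\le2\lambda\sqrt{2x}+Ce^{-\sqrt m}\le3\lambda\sqrt x$.

For the last assertion apply the first bound both to $X$ and to $G$. For each
$x>0$, the average of $\log(1+a_ix)$ converges in probability to its
Marchenko--Pastur value. This gives tightness. It also identifies the limit,
since the integrals of the bounded functions $\log((1+ax)/(1+a))$, $x>0$,
determine the Stieltjes transform.
\end{proof}

\begin{theorem}\label{upper}
Let $m$ be larger than an absolute constant and let $X$ be an $m\times m$
invariant ensemble. With probability at least $1-\eps(X)-C/\log\log m$,
\[
N_X(L)\le\frac{(\log m)^2(\log\log m)^6}{L^3}\;m^{2\gamma(L)}
\qquad\text{for all }\ 2\le L\le\log m .
\]
\end{theorem}

\begin{proof}
Assume (\ref{fb}). Take $\mu=\ell/\pi$ in (\ref{rho}), so that
$|\rho|^2\le m$, and put
\[
q(t)=\frac1m\Big(\frac t{t+L}\Big)^3\rho(t^2/4)^2\qquad(\Re t>0).
\]
Here $\rho(t^2/4)=\cosh\mu w$ with $\cos w=2/t$. The function $q$ is
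nonnegative on $(0,\infty)$, and
\begin{equation}\label{qb}
q(t)\le\frac8{mL^3}\quad(0<t\le2),\qquad
q(t)\ge\frac1{32}\,m^{-2\gamma(L)}\quad(t\ge L).
\end{equation}
We have $|\sinh\mu w|\le\sqrt m$ and $|dw/dt|=2|t|^{-1}|t^2-4|^{-1/2}$, and
$q$ is analytic at $2$. Hence $q'$ is bounded in the half-plane. Since
$L\le\ell$, its boundary values satisfy
\[
|q'(\im y)|\le5\ell\,y^{-2}\min(1,|y|/L)^3 .
\]
We integrate the Poisson formula
$q'(t)=\frac1\pi\int q'(\im y)\,t(t^2+y^2)^{-1}dy$ over $0<t<\sigma$ and get
$q(\sigma)=\frac1{2\pi}\int q'(\im y)\log(1+\sigma^2/y^2)\,dy$. Consequently
\[
\sum_iq(\sigma_i(X))-\sum_iq(\sqrt{b_i})
=\frac1{2\pi}\int_{-\infty}^\infty q'(\im y)f(y^{-2})\,dy .
\]
On $\lambda^2\le|y|\le\ell^3$ we use the second bound of (\ref{fb}), and this
range contributes at most $C\lambda\ell/L^2$. By the first bound, the ranges
$|y|<\lambda^2$ and $|y|>\ell^3$ contribute at most $C\lambda^5\ell^2/L^3$ and
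$C\lambda/\ell$. As $L\le\ell$, the total is at most $C\lambda^5\ell^2/L^3$.
Together with (\ref{qb}) this proves the theorem.
\end{proof}

\section{Construction of hidden singular values}

\begin{theorem}\label{example}
Fix $0<\delta<1/2$. Let $L=L_m\in[2+\delta,\log m]$, and let $J=J_m$ be
positive integers such that
\[
\vartheta_m:=JL\,m^{-(1-2\delta)\gamma(L)}\to0 .
\]
Then there are $m\times m$ invariant ensembles $X=X_m$ with
\[
\eps(X)=O(\vartheta_m)\qquad\text{and}\qquad\Prob\big(N_X(L)\ge J\big)\to1 .
\]
\end{theorem}

\begin{proof}
{\it Step 1: the matrix.} Define $\Lambda>1$ by $\Lambda+1/\Lambda=L$, so that
$2\arctan(1/\Lambda)=\pi\gamma(L)$. In (\ref{rho}) take
$\mu=2(1-\delta)\ell/\pi$, so that $|\rho|\le m^{1-\delta}$. Put
\[
\kappa=\frac\Lambda{1-\delta},\qquad z_*=1+\kappa^{-2},\qquad r=2J,\qquad
\eta=\frac r{\rho(z_*)} .
\]
Then $1<\kappa\le2L$ and $\rho(z_*)=\cosh(\mu\arctan(1/\kappa))$. By the
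concavity of $\arctan$,
$\frac12m^{(1-2\delta)\gamma(L)}\le\rho(z_*)\le\sqrt m$. Hence
\begin{equation}\label{eta}
\eta\kappa\le8\vartheta_m\to0,\qquad\eta\ge m^{-1/2},\qquad r\le\sqrt m .
\end{equation}
Further let
\[
K=\lceil m/\mu^4\rceil,\qquad M=m+4K,\qquad s_*=Mz_*-K,\qquad\alpha=s_*-m-1 .
\]
Note that $\alpha=M/\kappa^2+3K-1=(1+o(1))m/\kappa^2$.

The function $(\eta\rho(z)-r)/(z_*-z)$ is analytic and bounded in
$\C\setminus(-\infty,0]$, and it is $O(1/|z|)$ at infinity. Cauchy's formula
gives
\begin{equation}\label{cauchy}
\frac r{z_*-z}+\int_0^\infty\frac{\varphi(x)}{z+x}\,dx
=\frac{\eta\rho(z)}{z_*-z},\qquad
\varphi(x)=-\frac{\eta\,\Im\rho(-x+\im0)}{\pi(z_*+x)} .
\end{equation}
The function $\varphi$ is continuous on $(0,\infty)$, and
$|\varphi(x)|\le\tau M/(1+x)$ with $\tau=\eta m^{-\delta}\le1/2$. So for every
$t\ge0$ there is a unique $x(t)\ge0$ with
\[
\int_0^{x(t)}(M-\varphi(x))\,dx=t .
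\]
With a large integer $n_0$, to be chosen in Step 2, define
\[
Y=\frac1{\sqrt m}\,Z_{K+n_0}\prod_{k=0}^{K-1}P_k
\prod_{i=0}^{n_0-1}P_{K+Mx(i)},\qquad X=YS,
\]
where $S$ is a product of $r$ copies of $P_\alpha^{-1}$ and all factors are
independent. Then $X$ is an invariant ensemble. By Lemma \ref{blocks} the
variables $m\xi_j(X)$ are independent, and for $0<\Re s<s_*$
\begin{equation}\label{mellin}
E\big((m\xi_j)^{s-j}\big)=\frac{\Gamma(s)R(s)}{\Gamma(j)R(j)},\qquad
R(s)=\frac{\rm const}{(s_*-s)^r}\prod_{i=0}^{n_0-1}\frac{s+K+i}{s+K+Mx(i)} .
\end{equation}
We normalize $R(0)=1$. The matrix $G$ corresponds to $R\equiv1$.

\medskip
{\it Step 2: $R$ is nearly constant.} Let $\Re s\ge-1$ and $z=(s+K)/M$. Then
$\Re z\ge c_0\mu^{-4}$ and
\[
M\frac{R'(s)}{R(s)}=\frac r{z_*-z}+\sum_{i=0}^{n_0-1}F(i),\qquad
F(t)=\frac1{z+t/M}-\frac1{z+x(t)} .
\]
The definition of $x(t)$ gives $2t/(3M)\le x(t)\le2t/M$ and
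\[
|x(t)-t/M|\le\tau\log(1+2t/M),\qquad|Mx'(t)-1|\le2\tau .
\]
Since $|z+x|\ge(|z|+x)/\sqrt2$ for $x\ge0$, it follows that
\[
|F(t)|\le\frac{C\tau\log(1+2t/M)}{(t/M)^2},\qquad
|F'(t)|\le\frac{C\tau}{M(|z|+t/M)^2} .
\]
By the first estimate we can fix $n_0$, independently of $z$, so that
$\sum_{i\ge n_0}|F(i)|\le\tau$. By the second, $\sum_{i\ge0}F(i)$ differs from
$\int_0^\infty F$ by at most $\int_0^\infty|F'|\le C\tau\mu^4$. A change of
variables gives
\[
\int_0^TF(t)\,dt=\int_0^{x(T)}\frac{\varphi(x)}{z+x}\,dx
+M\int_{x(T)}^{T/M}\frac{dx}{z+x},
\]
and the last term tends to $0$ as $T\to\infty$. As $C\tau\mu^4\le\eta$ for
large $m$, formula (\ref{cauchy}) yields
\begin{equation}\label{logder}
\Big|\frac{R'(s)}{R(s)}\Big|\le\frac{\eta|\rho(z)|}{|s_*-s|}+\frac\eta M .
\end{equation}

Put $y_0=m+K$ and $u_0=K/(2\mu^2)$, and consider the strip
$-1\le\Re s\le y_0+1$. There $M/\kappa^2\le s_*-\Re s\le2M$. If also
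$|\Im s|\le u_0$, then $|z|\le1$ and $|\arg z|\le\mu^{-2}$. So Lemma
\ref{rhol} bounds (\ref{logder}) by $5\eta/(s_*-\Re s)$, and integration from
$0$ gives $|\log R|\le C\eta(1+\log\kappa)\to0$. Thus in this rectangle
\begin{equation}\label{inside}
R(s)=1+o(1),\qquad|R'(s)|\le\frac{6\eta}{s_*-\Re s}.
\end{equation}
In the whole strip (\ref{logder}) is at most
$2\eta\kappa^2m^{-\delta}\le\eta m^{-\delta/2}$, and therefore
\begin{equation}\label{outside}
|R'(s)|\le2\eta\exp\big(m^{-\delta/2}|\Im s|\big).
\end{equation}

\medskip
{\it Step 3: the eigenvalues.} By Mellin inversion, the density of $m\xi_j(X)$
is $v_jg/R(j)$, where
\[
g(y)=\frac{e^y}{2\pi\im}\int_{\Re s=1}y^{-s}\Gamma(s)R(s)\,ds .
\]
The rational function $R$ has no poles in $-K<\Re s<s_*$. Moving the line of
integration past $0$ shows that $g(0+)=R(0)=1$. Differentiating, and using
$s\Gamma(s)=\Gamma(s+1)$, we get for $0<y\le y_0$
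\[
g'(y)=\frac{e^y}{2\pi\im}\int_{\Re s=y+1/2}y^{-s}\Gamma(s)
\big(R(s)-R(s-1)\big)\,ds .
\]
Stirling's formula gives $e^yy^{-y}\Gamma(y+\frac12)\le C$ for all $y>0$, and
for $\sigma>0$
\[
\frac{|\Gamma(\sigma+\im u)|}{\Gamma(\sigma)}
=\prod_{k\ge0}\Big(1+\frac{u^2}{(\sigma+k)^2}\Big)^{-1/2}
\le\exp\Big(-\frac{u^2}{4(\sigma+|u|)}\Big).
\]
For $\sigma=y+\frac12$ the integral of the right side over $u$ is at most
$C\sqrt{y+1}$. On $|u|\le u_0$ we use (\ref{inside}). On $|u|>u_0$ the right
side is at most $\exp(-c_0|u|\mu^{-6})$, so by (\ref{outside}) this range
contributes at most $\eta y^{-1/2}e^{-\sqrt m}$. Altogether
\[
|g'(y)|\le\frac{C\eta(1+y^{-1/2})}{s_*-y}\qquad(0<y\le y_0).
\]
Since $s_*-y_0\ge M/\kappa^2$, we conclude that
\begin{equation}\label{energy}
\sup_{0<y\le y_0}|g(y)-1|\le C\eta\kappa\le\frac12,\qquad
\int_0^{y_0}y\,g'(y)^2\,dy\le C\eta^2\kappa^2 .
\end{equation}

Let $\tilde g(y)=g(\min(y,y_0))$. The gamma distributions satisfy the
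Poincar\'e inequality
\begin{equation}\label{poincare}
\Var_{v_j}(h)\le\int_0^\infty y\,h'(y)^2v_j(y)\,dy,
\end{equation}
because the Laguerre operator has spectral gap $1$. Moreover
$\sum_jv_j\le1$. Hence $\sum_{j\le m}\Var_{v_j}(\tilde g)\le C\eta^2\kappa^2$.
Let $Q_0$, $Q$ and $\tilde Q$ be the product probability measures whose $j$th
factors are proportional to $v_j$, $v_jg$ and $v_j\tilde g$. As
$\tilde g\ge1/2$,
\[
\int\Big(\frac{d\tilde Q}{dQ_0}-1\Big)^2dQ_0
\le\prod_{j=1}^m\big(1+4\Var_{v_j}(\tilde g)\big)-1\le C\eta^2\kappa^2 .
\]

The measures $Q$ and $\tilde Q$ have the same conditional distribution on the
cube $(0,y_0]^m$. Under either of them the moment of order $K/2$ of each
coordinate is at most $3(m+K/2)^{K/2}$, by (\ref{mellin}), (\ref{inside}) and
(\ref{energy}). So both give the complement of the cube mass at most
$3m\exp(-K^2/(8m))\le\eta$. Lemma \ref{tv} and (\ref{eta}) now give
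$\eps(X)\le C\eta\kappa\le C\vartheta_m$.

\medskip
{\it Step 4: the singular values of $S$.} Each factor of $S$ is isometric on
a hyperplane and shortens no vector. Hence all $\sigma_i(S)\ge1$, with
equality for $i>r$. Put $d=1+m/\alpha$. By Lemma \ref{blocks} and
$r/\alpha\to0$,
\begin{gather*}
E\sum_{i\le r}\sigma_i(S)^2=mE(D_1(S))-m+r
=m(1+1/\alpha)^r-m+r=(1+o(1))rd,\\
E\sum_{i\le r}\log\sigma_i(S)^2=E\log D_m(S)
=r\sum_{k=1}^m\frac1{\alpha+k}=r(\log d+o(1)).
\end{gather*}
For the nonnegative function $\chi(t)=t-1-\log t$ we obtain
$E\sum_{i\le r}\chi(\sigma_i(S)^2/d)=o(r)$. Since $J=r/2$, this forces
$\sigma_J(S)^2/d\to1$ in probability. As
$d-1=(1+o(1))\Lambda^2/(1-\delta)^2$, with probability tending to $1$
\begin{equation}\label{spike}
SS^*\ge I+\frac{\Lambda^2}{1-\delta}\,WW^* .
\end{equation}
Here the columns of $W$ are the first $J$ left singular vectors of $S$. By
invariance they can be taken to be $J$ columns of a Haar unitary independent
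of $Y$.

\medskip
{\it Step 5: the singular values of $X$.} We use the standard argument for
spiked matrices, compare \cite{BN}. Let
\[
A=\min(Y^*Y,4),\qquad B=\Lambda(1-\delta)^{-1/2}A^{1/2}W .
\]
We have $X^*X\ge S^*AS$, and $S^*AS$ has the same spectrum as
$A^{1/2}SS^*A^{1/2}$. On the event (\ref{spike}) the last matrix is at least
$A+BB^*$. Since $L^2-A>0$, the law of inertia shows that the number of
eigenvalues of $A+BB^*$ in $[L^2,\infty)$ equals the number of eigenvalues in
$[1,\infty)$ of the $J\times J$ matrix
\[
B^*(L^2-A)^{-1}B=\frac{W^*h(A)W}{1-\delta},\qquad
h(a)=\frac{\Lambda^2a}{L^2-a}.
\]
It remains to see that $\|W^*h(A)W-I\|\to0$ in probability.

The functions $h$ are bounded and Lipschitz on $[0,4]$, uniformly in
$L\ge2+\delta$. The Marchenko--Pastur integral of $(L^2-a)^{-1}$ is
$\frac12(1-\sqrt{1-4/L^2})=(1+\Lambda^2)^{-1}$, so that of $h$ is $1$. By Step
3 and Lemma \ref{charpol}, the empirical eigenvalue distribution of $X^*X$
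tends to the Marchenko--Pastur law. The same holds for $Y^*Y$, because $S$
differs from a unitary by a matrix of rank at most $r=o(m)$. Thus
$m^{-1}\Tr h(A)\to1$ in probability.

For a fixed unit vector $u\in\C^J$, the vector $Wu$ is uniform on the sphere
and independent of $A$. By concentration on the sphere, $u^*W^*h(A)Wu$ differs
from $m^{-1}\Tr h(A)$ by more than a given positive constant with probability
exponentially small in $m$. A union bound over a $1/4$-net of at most $9^{2J}$
unit vectors finishes the proof, since $J=o(m)$.
\end{proof}

Theorems \ref{upper} and \ref{example} together give the results announced in
the introduction.

\begin{theorem}\label{main}
Consider sequences of $m\times m$ invariant ensembles $X_m$ with
$\eps(X_m)\to0$ as $m\to\infty$.

(a) The probability that $\|X_m\|\ge c\log m/\log\log m$ tends to $1$ for some
such sequence if $0<c<2/\pi$. It tends to $0$ for every such sequence if
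$c>4/\pi$.

(b) Fix $L>2$. The probability that $N_{X_m}(L)\ge m^\theta$ tends to $1$ for
some such sequence if $0\le\theta<\gamma(L)$, and $\eps(X_m)$ can then be
bounded by a negative power of $m$. It tends to $0$ for every such sequence if
$\theta>2\gamma(L)$.
\end{theorem}

\begin{proof}
For $L=c\ell/\lambda$ we have $m^{\gamma(L)}=\ell^{2/(\pi c)+o(1)}$. If
$c<2/\pi$, then $\vartheta_m\to0$ for $J=1$ and small $\delta$. If $c>4/\pi$,
then the bound of Theorem \ref{upper} is $\ell^{-1+4/(\pi c)+o(1)}<1$, so
$N_X(L)=0$. For (b), take $J=\lceil m^\theta\rceil$ and a small $\delta$ in
Theorem \ref{example}, and use Theorem \ref{upper} with fixed $L$.
\end{proof}

\section{Truncation}

Let $n\to\infty$, $m\to\infty$ and $m=o(\sqrt n)$. The joint eigenvalue
density of $U_{[n,m]}$, found in \cite{ZS} and normalized in \cite{PR}, is
proportional to
\[
\prod_{i<j}|z_i-z_j|^2\prod_{i=1}^m(1-|z_i|^2)^{n-m-1}\qquad(|z_i|\le1).
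\]
By (\ref{two}), the variables $\xi_j(U_{[n,m]})$ are independent with the
${\rm Beta}(j,n-m)$ distributions. Let $h_jv_j$ be the density of $n\xi_j$.
Then $h_j'/h_j=(m+1-y)/(n-y)$ on $(0,n)$. Inequality (\ref{poincare}), applied
to $\sqrt{h_j}$, and the moments of the beta distribution give
\[
1-\Big(\int\sqrt{h_j}\,v_j\,dy\Big)^2
\le\frac14\int_0^ny\Big(\frac{m+1-y}{n-y}\Big)^2h_jv_j\,dy=O(m^3/n^2).
\]
The Hellinger bound for product measures and Lemma \ref{tv} yield
\[
\eps\big(\sqrt{n/m}\,U_{[n,m]}\big)=O(m^2/n)\to0 .
\]
(The convergence is also a consequence of \cite{J2}.)

Now take $X_m$ from Theorem \ref{main}(a). Its norm is at most $\log m$ with
probability tending to $1$, and then $T=\sqrt{m/n}\,X_m$ is a contraction. On
the remaining event put $T=0$. The matrix
\[
\begin{pmatrix}T&(I-TT^*)^{1/2}\\(I-T^*T)^{1/2}&-T^*\end{pmatrix}
\oplus I_{n-2m}
\]
is unitary. We multiply it on both sides by independent Haar distributed
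elements of the block diagonal group $\mathcal U(m)\times\mathcal U(n-m)$,
which does not change the distribution of its corner. We have proved the
following.

\begin{theorem}
Let $m\to\infty$, $m=o(\sqrt n)$ and $0<c<2/\pi$. There are random $n\times n$
unitaries, invariant under left and right multiplication by
$\mathcal U(m)\times\mathcal U(n-m)$, whose $m\times m$ truncations $T$ have
the following properties. The total variation distance between the joint
eigenvalue distributions of $T$ and $U_{[n,m]}$ tends to $0$, and
\[
\Prob\Big(\sqrt{\frac nm}\,\|T\|\ge c\,\frac{\log m}{\log\log m}\Big)\to1 .
\]
\end{theorem}

The best constant in Theorem \ref{main}(a), which lies in $[2/\pi,4/\pi]$,
remains to be determined.

\end{document}
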